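\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\s}{\{s_k\}_{k\in \N_0}}
\newcommand{\ts}{\{t_k\}_{k\in \N_0}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Hamburger moment completions on arithmetic progressions without representing measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Jafari stated that every partial positive semidefinite sequence specified on a progression $d\N_0+l$, with $l$ even, has a positive completion. We show that this holds for $l=0$ and fails for every even $l>0$, and that one coordinate of one null vector detects the exceptions. The corrected theorem has a short, self-contained proof, which avoids the Hamburger and Stieltjes representation theorems and gives the positive definite version at the same time.
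\end{abstract}

\end{frontmatter}

\section{Introduction}

A real sequence $\s$ is called \emph{positive} when all of its Hankel matrices
\begin{equation*}
H_n=[s_{i+j}]_{i,j=0}^{n},\qquad n\in\N_0,
\end{equation*}
are positive semidefinite. By Hamburger's theorem \cite{Akh}, these are the moment sequences of positive measures on $\R$. As in \cite{CJ}, a positive sequence is \emph{positive definite} if no $H_n$ is singular, and \emph{positive semidefinite} if some $H_n$ is singular.

\begin{defn}
Suppose that $s_k$ is specified only for $k$ in a set $P\subseteq\N_0$, called the \emph{pattern}. The sequence is \emph{partial positive} if the fully specified principal submatrices of all the $H_n$ are positive semidefinite, and \emph{partial positive definite} if they are positive definite. A \emph{completion} is a full sequence with the given values on $P$. The pattern is \emph{positive definite completable} if all partial positive definite data on it have a positive definite completion.
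\end{defn}

Let $d\in\N$ and $l\in2\N_0$. The main theorem of Choi and Jafari (\cite{CJ}, Theorem 4.1) concerns partial positive sequences with pattern $d\N_0+l$. It asserts that if the specified terms form a positive semidefinite sequence, then there is a positive semidefinite completion. This cannot be proved as stated, because it is false whenever $l>0$.

\begin{ex}\label{ex:counter}
Let $l\geq2$ be even, and put $s_l=1$ and $s_{dk+l}=0$ for $k\geq1$. The smallest instance is
\begin{equation*}
?,~?,~1,~0,~0,~0,~\ldots.
\end{equation*}
A fully specified principal submatrix uses only indices $i\geq l/2$, so its only possible nonzero entry is a $1$ on the diagonal. Hence the data are partial positive, and the specified terms form a positive semidefinite sequence. In a positive completion, the principal minors on the indices $i-1,i+1$ would give
\begin{equation*}
s_{2i}^2\leq s_{2i-2}\,s_{2i+2}\quad\text{for all } i\geq1.
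\end{equation*}
Descending from $s_{l+2d}=0$, we would reach $s_l=0$. So there is no positive completion.
\end{ex}

In this paper we prove the theorem for every sequence for which its conclusion is true, and we identify those sequences. The argument in \cite{CJ} obtains a measure from the theorems of Hamburger and Stieltjes, uses the description of moment sequences with finitely many mass points, and then moves and reweights the masses. It is carried out a second time for definite data. Here we regard the data as a linear functional on $\R[x^d]$ and extend it to $\R[x]$ one monomial at a time. A single formula then accounts for the offset $l$. The only outside facts needed are the factorization of real polynomials and the Cauchy--Schwarz inequality.

Section 2 reviews earlier work and proves the extension lemma. Section 3 contains the main result, Theorem \ref{thm:main}. In Section 4 we turn to definite data, on progressions and on sets of odd integers.

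\section{Preliminaries}

Inequalities between polynomials are meant pointwise on $\R$. A linear functional $L$ on a subspace $V\subseteq\R[x]$ is \emph{positive} if $L(f)\geq0$ for all $f\in V$ with $f\geq0$.

A full sequence $\s$ determines a functional $M$ on $\R[x]$ by $M(x^k)=s_k$, and
\begin{equation*}
\sum_{i,j}a_ia_js_{i+j}=M\Big(\big(\textstyle\sum_i a_ix^i\big)^2\Big).
\end{equation*}
Thus the sequence is positive exactly when $M$ is nonnegative on squares. In that case the Cauchy--Schwarz inequality reads
\begin{equation}\label{eq:cs}
M(fg)^2\leq M(f^2)\,M(g^2).
\end{equation}
In particular, if $M(f^2)=0$, then $M$ vanishes on all multiples of $f$.

In 1923, M. Riesz treated the moment problem by extending positive functionals \cite{Riesz}, and Lemma \ref{lem:riesz} below is his. The factorization in Lemma \ref{lem:positive} is the classical one for polynomials that are nonnegative on a line or a half-line (\cite{PS}, Part VI). For $d=1$ our problem is that of extending a moment sequence backwards, which was studied by F. M. Wright in 1956 \cite{Wright} and by F. H. Szafraniec in 1992 \cite{Sz}; we claim no new criterion in that case. D. Cicho\'n, J. Stochel and F. H. Szafraniec applied positive functionals to incomplete complex moment data \cite{CSS}, and A. Zalar solved several truncated Hamburger problems with gaps \cite{Zalar}.

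Closest to our approach is that of S. Aryal, H. Choi and F. Jafari (\cite{ACJ}, Section 3), who use a Hahn--Banach extension to study completions in several variables. They start from data that already have a representing measure, work in algebras of rational functions, and rely on a representation theorem of Putinar and Vasilescu. We start from the specified submatrices and stay inside $\R[x]$.

\begin{lem}[M. Riesz]\label{lem:riesz}
Let $V\subseteq\R[x]$ be a subspace such that for each $n\in\N_0$ some $h\in V$ satisfies $-h\leq x^n\leq h$. Then every positive functional $L$ on $V$ has a positive extension to $\R[x]$.
\begin{proof}
Let $x^n$ be the first monomial outside $V$, and define
\begin{equation*}
L(x^n):=\sup\{L(f): f\in V,~f\leq x^n\},
\end{equation*}
a number between $-L(h)$ and $L(h)$. Then $L(f)\leq L(x^n)\leq L(g)$ whenever $f,g\in V$ and $f\leq x^n\leq g$. A nonnegative element of $V+\R x^n$ outside $V$ is a positive multiple of such an $x^n-f$ or $g-x^n$, so $L$ is positive on $V+\R x^n$. Adjoin the remaining monomials in turn in the same way.
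\end{proof}
\end{lem}

\section{Hamburger Moment Completions}

Throughout this section $\s$ is a partial positive sequence with pattern $d\N_0+l$, where $d\in\N$ and $l\in2\N_0$. Put
\begin{equation*}
t_k=s_{dk+l},\qquad T_n=[t_{i+j}]_{i,j=0}^n,
\end{equation*}
and define $L$ on $\R[x^d]$ by $L(x^{dk})=t_k$. The matrix $T_n$ is the principal submatrix on the indices $l/2+di$, $0\leq i\leq n$, so it is positive semidefinite. The functional $M$ of any completion satisfies $M(x^lf)=L(f)$ for $f\in\R[x^d]$.

\begin{lem}\label{lem:positive}
The functional $L$ is positive and has a positive extension to $\R[x]$.
\begin{proof}
If $g=\sum_ia_ix^{di}$ and $dk$ is even, then
\begin{equation}\label{eq:squares}
L(x^{dk}g^2)=\sum_{i,j}a_ia_j\,s_{l+dk+di+dj}\geq0,
\end{equation}
since this is the quadratic form of the fully specified principal submatrix on the indices $(l+dk)/2+di$.

Now let $f\in\R[x^d]$ be nonzero and nonnegative. Factor it as a polynomial in $x^d$, pairing conjugate roots and, as far as possible, equal real roots:
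\begin{equation*}
f=\gamma\prod_{\mu}\big((x^d-\alpha_\mu)^2+\beta_\mu^2\big)\prod_{\nu}(x^d+e_\nu).
\end{equation*}
Here all constants are real, $\gamma>0$, and the $e_\nu$ are distinct. No two of the factors $x^d+e_\nu$ share a zero, so a sign change in one of them would be a sign change in $f$. Hence such a factor occurs only if $d$ is even and $e_\nu\geq0$. Multiplying out, we see that $f$ is a nonnegative combination of polynomials $x^{dk}g^2$ as in \eqref{eq:squares}. Thus $L(f)\geq0$.

Since $|x^n|\leq1+x^{2dn}$, Lemma \ref{lem:riesz} provides the extension.
\end{proof}
\end{lem}

\begin{thm}\label{thm:main}
Let $\s$ be a partial positive sequence with pattern $d\N_0+l$, where $d\in\N$ and $l\in2\N_0$.
\begin{enumerate}
\item[(i)] If $l=0$, then there is a positive completion.
\item[(ii)] Suppose that $l>0$ and that $\ts$ is positive semidefinite. Let $T_r$ be the first singular matrix among the $T_n$, and let $(c_0,\ldots,c_r)$ be a nonzero vector in its kernel. Then there is a positive completion if and only if $c_0\neq0$.
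\item[(iii)] A positive completion is positive definite if $\ts$ is positive definite, and positive semidefinite otherwise.
\end{enumerate}
\begin{proof}
Extend $L$ to a positive functional on $\R[x]$ by Lemma \ref{lem:positive}.

(i) The sequence $\tilde s_n=L(x^n)$ is a positive completion.

(ii) Put $q=\sum_ic_ix^{di}$, so that $L(q^2)=0$. If $c_0\neq0$, scale so that $c_0=1$. Then $u=(1-q)/x$ is a polynomial, and we define
\begin{equation}\label{eq:completion}
\tilde s_n=L(u^lx^n)\quad\text{for all } n\in\N_0.
\end{equation}
This sequence is positive, because $u^lg^2\geq0$ for all $g\in\R[x]$. By \eqref{eq:cs}, $L$ vanishes on the multiples of $q$, so
\begin{equation*}
\tilde s_{dk+l}=L\big((1-q)^lx^{dk}\big)=L(x^{dk})=s_{dk+l}.
\end{equation*}

If $c_0=0$, then $r\geq1$ and $q=x^dp$, where $L(p^2)>0$ because $T_{r-1}$ is positive definite. Suppose that $M$ is the functional of a positive completion, and put $m_i=M(x^{2i}p^2)$. By \eqref{eq:cs}, $m_i^2\leq m_{i-1}m_{i+1}$ for $i\geq1$. Since $l/2\geq1$, we may descend from $m_{l/2+d}=L(q^2)=0$ to $m_{l/2}=0$. But $m_{l/2}=L(p^2)>0$, a contradiction.

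(iii) Each $T_n$ is a principal submatrix of a Hankel matrix of the completion. So if the completion is positive definite, then so is $\ts$. If it is not, its functional satisfies $M(g^2)=0$ for some $g\neq0$. The remainders of $1,x^d,x^{2d},\ldots$ on division by $g$ are linearly dependent, so $g$ divides some nonzero $h\in\R[x^d]$. By \eqref{eq:cs}, $L(h^2)=M(x^lh^2)=0$, and some $T_n$ is singular.
\end{proof}
\end{thm}

\begin{ex}
Let $d=1$ and $l=2$. For the data $?,~?,~2,~3,~5,~9,\ldots$, where $t_k=1+2^k$, the kernel of $T_2$ is spanned by $(1,-\frac32,\frac12)$. Thus $u=(3-x)/2$, and \eqref{eq:completion} gives $\tilde s_0=\frac54$ and $\tilde s_1=\frac32$. For the data $?,~?,~2,~1,~1,~1,\ldots$, the first singular matrix is again $T_2$, but its kernel is spanned by $(0,1,-1)$. Hence there is no positive completion, although every specified term is strictly positive.
\end{ex}

\begin{remark}
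If $\ts$ is represented by a measure with finitely many mass points, these points are the zeros of $c_0+c_1y+\cdots+c_ry^r$. So $c_0\neq0$ says that there is no mass at the origin. The proof in \cite{CJ} assumes this without loss of generality, but removing a mass at the origin changes $t_0$. Theorem \ref{thm:main} shows that the assumption is superfluous for $l=0$ and necessary for $l>0$. Example \ref{ex:counter} also contradicts Theorem 4.4 of \cite{CJ}, as one sees by taking $P=\N_0$ there.
\end{remark}

\begin{remark}
Riesz's proof of the representation theorems also begins with factorization and extension. It must then extend the functional beyond the polynomials, construct a measure from it, and verify that this measure has the right moments. The completion problem needs none of these later steps.
\end{remark}

\section{Positive Definite Completions}

Parts (i) and (iii) of Theorem \ref{thm:main} give Corollary 4.2 of \cite{CJ} with no further argument.

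\begin{cor}
For every $d\in\N$, the pattern $d\N_0$ is positive definite completable.
\end{cor}

When $l>0$ and $\ts$ is positive definite, Remark 4.3 of \cite{CJ} points out that there may be no admissible value of $s_0$. The same two lemmas determine the admissible values exactly, for definite and semidefinite data alike.

\begin{prop}
In the setting of Section 3, let $l>0$ and $a\in\R$. There is a positive completion with $s_0=a$ if and only if $L(f)\leq a$ for all $f\in\R[x^d]$ with $x^lf\leq1$.
\begin{proof}
The functional $M$ of a positive completion is positive, by Lemma \ref{lem:positive} applied to the pattern $\N_0$. So $x^lf\leq1$ implies $L(f)=M(x^lf)\leq M(1)=a$.

Conversely, define $M(b+x^lf)=ab+L(f)$ on $V=\R+x^l\R[x^d]$, and let $b+x^lf\geq0$. Setting $x=0$ shows that $b\geq0$. If $b=0$, then $f\geq0$, and $L(f)\geq0$ by Lemma \ref{lem:positive}. If $b>0$, the hypothesis applied to $-f/b$ gives $ab+L(f)\geq0$. Thus $M$ is positive on $V$. Since $|x^n|\leq1+x^{l+2dn}$, Lemma \ref{lem:riesz} extends $M$ to $\R[x]$, and $\{M(x^n)\}_{n\in\N_0}$ is the required completion.
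\end{proof}
\end{prop}

Finally, we recover the patterns of Section 3 of \cite{CJ}. The bordering step below is Lemma 3.1 of that paper. Filling in the odd terms first makes its Lemmas 3.2 and 3.3 and its Theorem 3.4 unnecessary for this purpose.

\begin{prop}
Let $Q\subseteq2\N_0+1$ and $m\in\N_0$. The patterns $Q$, $Q\cup\{0,1,\ldots,m\}$ and $Q\cup\{2\}$ are positive definite completable. In particular, so is every set of primes.
\begin{proof}
Set all missing terms of odd index equal to $0$. For the first two patterns, we make $H_0,H_1,\ldots$ positive definite in turn. If $s_{2n}$ is specified, then $H_n$ was fully specified from the start and is positive definite. Otherwise
\begin{equation*}
\det H_n=s_{2n}\det H_{n-1}+b_n\qquad(\det H_{-1}:=1),
\end{equation*}
where $b_n$ depends only on earlier terms. For large $s_{2n}$, all leading principal minors of $H_n$ are positive, so $H_n$ is positive definite. For the third pattern, choose $s_0>s_1^2/s_2$, which makes $H_1$ positive definite, and continue in the same way from $n=2$.
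\end{proof}
\end{prop}

\end{document}
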